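# THE EFFICIENCY BOUND FOR REGRESSION WITH MANY-LEVEL CATEGORICAL PREDICTORS, AND WHEN IT CAN BE ATTAINED

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study nonparametric regression on continuous predictors and a fixed number $r$ of unordered categorical predictors, allowing far more cells than observations. The benchmark is the smallest risk, at the true distribution, of any estimator that is unaffected by renaming the levels. An estimator is efficient if it attains this benchmark uniformly, up to a vanishing additive error and a vanishing fraction of the sample. We assume a bounded regression function, cell probabilities at most a constant multiple of uniform, and within-cell densities in a known, bounded, totally bounded and nontrivial class. Nothing is assumed about how the cells are related. For $r\ge2$ predictors with $c\to\infty$ levels each and any $\eta>0$, an efficient estimator exists if $n\le(1-\eta)c\log c/(r\mathcal C)$ or $n/c^r\to\infty$. None exists if $(1+\eta)c\log c/(r\mathcal C)\le n=O(c^r)$. Here $\mathcal C$ is the information capacity of one observation. For arbitrary numbers of levels we find the exponent of the sample size needed to match the benchmark beyond the threshold. Our estimator averages over groupings of the levels and is not computationally practical. We also give a design where it is consistent and kernel-weighted regression splines are not, however they are tuned.

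*Key words and phrases.* Compound decision, discrete, equivariance, kernel, sample splitting.

## 1. BACKGROUND

A regression on continuous and categorical predictors can be fitted separately in each cell, but a few predictors with many levels leave most cells nearly empty. Ma, Racine & Yang (2012) respond by fitting regression splines with the kernel weights of Aitchison & Aitken (1976), so that each cell borrows observations from the others. Their simulations show large gains over sample splitting when cells are small. Their theory fixes the number of cells and requires the borrowing to be asymptotically negligible. The question behind the method therefore remains open. When the table is sparse, how much of the loss from sample splitting can be recovered, and can one method recover all of it?

The names of the levels of an unordered predictor carry no information. Sample splitting, kernel weighting, random effects, low-rank fits and the fusion of levels all respect this: renaming the levels merely renames the fitted values. The least risk of any such *equivariant* estimator at the true distribution is thus a natural efficiency bound. It is the risk of an oracle who knows the whole distribution except for the names of the levels.

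We determine when a single estimator can match this oracle at every distribution, under the regularity and balance conditions of Section 2. Suppose the oracle has $m$ observations and predictor $s$ has $c_s$ levels. The answer depends on

$$V_m=\prod_{s=1}^r\min\{c_s,\exp(\mathcal Cm/c_s)\},$$

which counts the cells that can be told apart. Let $V_m=m^{\alpha+o(1)}$. If $\alpha<1$, then $(1+o(1))m$ observations suffice to match the oracle, however many cells there are. If $\alpha>1$, then $m^{\alpha+o(1)}$ observations are necessary and sufficient. With two or more predictors of equal size, an asymptotically best method consequently exists for very sparse tables and for dense ones, but not in between.

Earlier work on smoothing categorical predictors studies tuning within a chosen family; see Racine & Li (2004), Hall, Li & Racine (2007) and Heiler & Mareckova (2021). Song, Zheng, Li & Xue (2025) and Behdin, Benbaki, Radchenko & Mazumder (2026) study the collapsing of levels, and Hernández (2026) compares target encoding with empirical Bayes rules for a sparse predictor.

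Our benchmark comes from the compound decision theory of Robbins (1951) and Hannan & Robbins (1955). It is known to be asymptotically attainable for a vector of means (Greenshtein & Ritov (2009), Jiang & Zhang (2009)) and for a discrete distribution (Orlitsky & Suresh (2015), Valiant & Valiant (2016)). These results, which are the closest to ours, involve a single set of labels. For crossed labels, Brown, Mukherjee & Weinstein (2018) compete with linear shrinkage rules in an additive model, and Wu, Weinstein & Blei (2025) develop empirical Bayes methods for exchangeable arrays. Gao, Lu, Ma & Zhou (2016) and Klopp, Tsybakov & Verzelen (2017) obtain rates relative to block approximations. To our knowledge, neither uniform attainability of the equivariant bound for crossed predictors nor its threshold has been established.

Several of our tools are borrowed. We use block priors as in Kemp, Tenenbaum, Griffiths, Yamada & Ueda (2006), averaged predictive densities as in Yang & Barron (1999), and soft covering as in Wyner (1975) and Han & Verdú (1993). The passage from couplings to relative entropy follows Polyanskiy & Wu (2016). The lower bound uses Shannon's (1957) threshold decoding; Shirani, Garg & Erkip (2019) relate the recovery of labels to an information rate in database matching.

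Section 2 defines the bound and the estimator and states the main theorems. Section 3 examines kernel-weighted splines, Section 4 works out examples, and Section 5 concludes. The appendix contains all proofs.

## 2. METHODS AND MAIN RESULTS

We observe $n$ i.i.d. copies of $(\mathbf X,Y,\mathbf Z)$, where $\mathbf X\in[0,1]^q$, $Y\in\mathbb R$, and $\mathbf Z\in\mathcal D=D_1\times\dots\times D_r$ with $|D_s|=c_s$. The target is $g(\mathbf x,\mathbf z)=E(Y\mid\mathbf X=\mathbf x,\mathbf Z=\mathbf z)$. The integers $q$ and $r$ are fixed, while the $c_s$ may vary with the sample size. The objects $\mu,\mathcal F,B,\Omega$ in the following assumptions are known and fixed.

- **(A1)** The probability measure $\mu$ on $[0,1]^q\times\mathbb R$ is symmetric in $y$ and has $\int y^2d\mu<\infty$. Given $\mathbf Z=\mathbf z$, the pair $(\mathbf X,Y)$ has a $\mu$-density $f_{\mathbf z}\in\mathcal F$. The class $\mathcal F$ of probability densities is uniformly bounded and is totally bounded in $L_1(\mu)$.
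- **(A2)** The regression function $g_f$ of each $f\in\mathcal F$ satisfies $|g_f|\le B$.
- **(A3)** Each weight $w_{\mathbf z}=|\mathcal D|P(\mathbf Z=\mathbf z)$ lies in $\Omega$, where $\Omega=\{1\}$ or $\Omega=[w_-,w_+]$ with $0\le w_-<1<w_+<\infty$.
- **(A4)** Some $f_0,f_1\in\mathcal F$, with $\mathbf X$-marginal densities $f_0^X,f_1^X$, satisfy $d_0=\frac14\int(g_{f_0}-g_{f_1})^2\min(f_0^X,f_1^X)\,d\mu>0$.

Assumptions (A1) and (A2) cover the location-scale model $Y=g(\mathbf X,\mathbf Z)+\sigma(\mathbf X,\mathbf Z)\varepsilon$ with independent normal errors. It suffices that $g(\cdot,\mathbf z)$, $\sigma(\cdot,\mathbf z)$ and the conditional density of $\mathbf X$ lie in fixed Hölder balls, with $\sigma$ bounded away from zero. One takes $\mu$ to be the product of a uniform and a Laplace law. Assumption (A3) permits dependent predictors and cells of probability zero. Assumption (A4) excludes a trivial problem and is used only for lower bounds.

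Let $\mathcal P=\{wf:w\in\Omega,f\in\mathcal F\}$, and let $\nu$ be the product of $\mu$ and the uniform law on $\mathcal D$. The $\nu$-density of an observation is a *table* $p=(p_{\mathbf z})_{\mathbf z\in\mathcal D}$ with entries $p_{\mathbf z}=w_{\mathbf z}f_{\mathbf z}$. The model $\mathcal M$ consists of all tables with entries in $\mathcal P$ and $\int p\,d\nu=1$. Writing $g_p$ for the regression function, the risk of an estimator is

$$R_n(\hat g,p)=E\int(\hat g-g_p)^2\,p\,d\nu .$$

A *relabeling* permutes each $D_s$ separately. An estimator is *equivariant* if applying one relabeling to both the data and the evaluation point leaves the estimate unchanged. The efficiency bound at sample size $m$ is

$$R_m^*(p)=\inf\{R_m(\tilde g,p):\tilde g\text{ equivariant}\}. \tag{1}$$

The estimator in (1) may be tailored to $p$. We say that $n$ observations *match* the bound at $m$ if some estimator, not depending on $p$, satisfies

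$$\sup_{p\in\mathcal M}\{R_n(\hat g,p)-R_m^*(p)\}\le o(1). \tag{2}$$

The estimator is *efficient* if (2) holds for some sequence with $m/n\to1$.

For nonnegative functions put $K(h,h')=\int\{h\log(h/h')-h+h'\}\,d\mu$. For a finitely supported law $\pi$ on such functions, put $\bar h_\pi=\sum_h\pi(h)h$ and $I(\pi)=\sum_h\pi(h)K(h,\bar h_\pi)$. Define

$$\mathcal C=\sup_{\pi\text{ on }\mathcal P}I(\pi),\qquad \ell_s(m,\kappa)=\min\{c_s,e^{\kappa m/c_s}\},\qquad V_m(\kappa)=\prod_{s=1}^r\ell_s(m,\kappa). \tag{3}$$

The constant $\mathcal C$ is finite under (A1) and (A3), and positive under (A4). If $\Omega=\{1\}$, it is the Shannon capacity of the channel that turns $f\in\mathcal F$ into one draw of $(\mathbf X,Y)$.

We now construct the estimator. Fix $\kappa>\mathcal C$, and fix $\gamma\in(0,1)$ with $(1+2\gamma)^2(\mathcal C+2\gamma)\le\kappa$. Let $\omega\ge2$. Take a smallest $\omega^{-1}$-net of $\mathcal P$ in $L_1(\mu)$ with centers in $\mathcal P$, and add the constant $\omega^{-1}$ to each center. Call the resulting set $\mathcal N$, and let $H(\omega)=\log|\mathcal N|$.

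Predictor $s$ is *merged* if $c_s\ge\omega\lceil\omega^2e^{\kappa m/c_s}\rceil$. In that case put $L_s=\lceil\omega^2e^{\kappa m/c_s}\rceil$, and otherwise put $L_s=c_s$. Then

$$L=\prod_{s=1}^rL_s\le(2\omega^3)^rV_m(\kappa). \tag{4}$$

A *core* $\theta$ is an $L_1\times\dots\times L_r$ array with entries in $\mathcal N$. A random *grouping* $\tau$ consists of independent maps $\tau_s:D_s\to\{1,\dots,L_s\}$. The map $\tau_s$ is uniform over all maps if $s$ is merged, and uniform over bijections otherwise.

For $m\ge1/\gamma$ and $n\ge(1+2\gamma)m$, divide the sample into $J=\lfloor n/m_1\rfloor$ batches of size $m_1=\lceil(1+\gamma)m\rceil$, discarding any remainder. Consider the following working model. One core $\theta$ is drawn uniformly. Each batch receives its own independent grouping $\tau$, and its observations are i.i.d. with density proportional to the table $(\theta_{\tau(\mathbf z)})_{\mathbf z}$.

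Let $\hat p_{j,i}$ be this model's predictive density for observation $i+1$ of batch $j$, given all preceding observations. Let $\hat g_{j,i}$ be its regression function. Our estimator is

$$\hat g=\frac1{J(m_1-m)}\sum_{j=1}^J\sum_{i=m}^{m_1-1}\hat g_{j,i}. \tag{5}$$

**THEOREM 1.** *Under assumptions (A1)–(A3), the estimator (5) is equivariant. There are constants $C,\beta>0$, depending only on $\mu,\mathcal F,B,\Omega,r,\gamma$, such that for all $c_1,\dots,c_r$, $m\ge C$, $n\ge(1+2\gamma)m$, $\omega\ge2$ and $p\in\mathcal M$,*

$$R_n(\hat g,p)\le R_m^*(p)+C\left\{\frac1m+\frac{\log\omega}{\omega^\beta}+\omega^{3r}H(\omega)\frac{V_m(\kappa)}n\right\}^{1/2}. \tag{6}$$

*In particular, (2) holds if $m\to\infty$, $V_m(\kappa)/n\to0$, and $\omega\to\infty$ slowly enough.*

**THEOREM 2.** *Assume (A1)–(A4) and let $m\to\infty$. Suppose that, for fixed $\kappa\in(0,\mathcal C)$, $\eta>0$ and a set $\mathcal S$ of at least two predictors,*

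$$\ell_s(m,\kappa)\ge m^\eta\ \text{ for }s\in\mathcal S,\qquad\prod_{s\in\mathcal S}\ell_s(m,\kappa)\ge\eta n .$$

*Then there are priors on $\mathcal M$ under which $E\,R_m^*(p)\to0$, while $\inf_{\tilde g}E\,R_n(\tilde g,p)$ stays bounded away from zero. The infimum is over all estimators. Hence no estimator satisfies (2).*

**COROLLARY 1.** *Assume (A1)–(A3).*

*(i) If $n\to\infty$ and $V_n(\kappa)=o(n)$ for some $\kappa>\mathcal C$, an efficient estimator exists.*

*(ii) Assume also (A4), and let $m\to\infty$ with $\log V_m(\mathcal C)/\log m\to\alpha$. If $\alpha<1$, some sample size $n=(1+o(1))m$ matches the bound at $m$. If $\alpha>1$, then for every $\eta\in(0,1)$ the sample size $\lceil m^{\alpha+\eta}\rceil$ matches it and $\lfloor m^{\alpha-\eta}\rfloor$ does not.*

Comments: the leading constant in (6) is one. The comparison holds against every equivariant method at once, including methods designed for the true $p$. Since the remainder is additive, the result is informative for sparse tables, where $R_m^*(p)$ need not vanish.

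The true table need not be close to any table with few groups. What the proof shows is that a randomly relabeled *sample* from it is close in law to a sample from a small core. A level is seen about $m/c_s$ times, so about $\exp(\mathcal Cm/c_s)$ representatives reproduce whatever its observations can reveal.

## 3. DATA-DRIVEN KERNEL WEIGHTING

At $(\mathbf x,\mathbf z)$, the estimator of Ma, Racine & Yang (2012) is a least squares fit of tensor-product splines with observation weights $\prod_s\lambda_s^{1(Z_{is}\ne z_s)}$. The spline orders are fixed, and $N$ is the vector of numbers of equally spaced knots. Denote the fit by $\hat g_{N,\lambda}$, and set it to zero where the weighted Gram matrix is singular.

The weights and the cross-validation function depend only on which labels coincide. The cross-validated estimator is therefore equivariant, provided ties are broken without reference to labels, and Theorem 1 applies to it as a competitor. The next result shows that it can fall far short of the bound.

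**THEOREM 3.** *Let $r=2$ and $c_1=c_2=c$ be even. Let $\mathbf X$ and $\mathbf Z$ be uniform and $\varepsilon\sim N(0,\sigma^2)$, all independent, with $\sigma>0$ fixed. Let $Y=e_1(Z_1)e_2(Z_2)+\varepsilon$, where each $e_s$ takes the values $1$ and $-1$ equally often. Suppose $n/c\to\infty$ and $n(\log n)^4/c^2\to0$. Then every data-driven choice of $\hat N$ and $\hat\lambda\in[0,1]^2$ satisfies*

$$\liminf_{n\to\infty}R_n(\hat g_{\hat N,\hat\lambda},p)\ge1/2 .$$

*In contrast, $R_n^*(p)\to0$. For any model satisfying (A1)–(A3) that contains these distributions, the risk of (5) tends to zero if $m\le n/3$, $m/c\to\infty$, $m=o(c\log c)$, and $\omega\to\infty$ slowly enough.*

## 4. ILLUSTRATIONS

**4.1. One predictor, or few observations per level.** If $r=1$, then $V_n(\kappa)\le\max\{2\kappa n/\log n,\sqrt n\}=o(n)$. Under (A1)–(A3) an efficient estimator thus exists for every sequence $c_1$, so the obstruction in Theorem 2 requires crossed predictors.

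For general $r$, suppose each predictor satisfies either $c_s=n^{o(1)}$ or $n/c_s=o(\log n)$. Then $V_n(\kappa)=n^{o(1)}$, and an efficient estimator again exists. This includes tables with of order $n^r$ cells and a bounded expected number of observations per level.

**4.2. Predictors of equal size.**

**COROLLARY 2.** *Assume (A1)–(A4), $r\ge2$, $c_1=\dots=c_r=c\to\infty$ and $n\to\infty$. An efficient estimator exists if*

$$\limsup\frac n{c\log c}<\frac1{r\mathcal C}\qquad\text{or}\qquad\frac n{c^r}\to\infty .$$

*None exists if $\liminf n/(c\log c)>1/(r\mathcal C)$ and $n=O(c^r)$.*

For example, let $r=2$, $\Omega=\{1\}$ and $Y\in\{-1,1\}$, with $\mathbf X$ uniform in every cell. Let the cell regression functions range over the $[-1,1]$-valued members of a Hölder ball containing the constants $\pm1$. Then $\mathcal C=\log2$. For $m\sim tc\log_2c$, Corollary 1 gives the following.

| Range of $t$ | Sample size that matches the bound at $m$ |
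|---|---|
| $0<t<1/2$ | $(1+o(1))m$ suffices |
| $1/2<t<1$ | $c^{2t+o(1)}$ is necessary and sufficient |
| $t\ge1$ | $c^{2+o(1)}$ is necessary and sufficient |

In the last row the exponent is the one that sample splitting needs for consistency.

## 5. CONCLUDING REMARKS

Under (A1)–(A3), if $V_n(\kappa)=o(n)$ for some $\kappa>\mathcal C$, one estimator asymptotically recovers everything that any equivariant method can recover of the loss from sample splitting. Under the conditions of Theorem 2 no estimator does, and a choice among methods is necessarily a choice about the structure of $g$.

Three limitations remain. Direct evaluation of (5) takes exponential time, so our results concern statistical possibility. Assumption (A3) excludes cells that are far more probable than average. Finally, we do not know when the vanishing fraction of extra observations in the definition of efficiency can be removed, or what happens exactly at the threshold.

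## APPENDIX A.

The letter $C$ denotes constants that do not depend on $m,n,\omega$, the $c_s$ or $p$. We write $\mathrm{KL}$ for relative entropy, and put $w_+=1$ when $\Omega=\{1\}$. Regression functions are set to zero where undefined.

Call a probability density with respect to $\nu$ *regular* if each of its entries is a nonnegative linear combination of members of $\mathcal F$ and the constant $1$. By (A1) and (A2), its regression function is bounded by $B$ and its second moment in $y$ is at most $C$.

**LEMMA A.1.** *Let $p$ be a random element of $\mathcal M$ with finitely many values, and let $\mathcal G$ be a $\sigma$-field. Let $\bar g$ be the regression function of $\bar p=E(p\mid\mathcal G)$. Then $\bar g$ minimizes $E\int(\tilde g-g_p)^2p\,d\nu$ over $\mathcal G$-measurable $\tilde g$. If $\tilde g$ is the regression function of a $\mathcal G$-measurable regular density $\tilde p$, then*

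$$E\int(\tilde g-g_p)^2p\,d\nu\le E\int(\bar g-g_p)^2p\,d\nu+C\{E\,\mathrm{KL}(\bar p\|\tilde p)\}^{1/2}.$$

*Proof.* Clipping reduces the loss, so we may assume $|\tilde g|\le B$. Given $\mathcal G$, the cross term $\int(\tilde g-\bar g)(\bar g-g_p)p\,d\nu$ has mean $\int(\tilde g-\bar g)(\bar g-y)\bar p\,d\nu=0$. The difference of the two risks is therefore $E\int(\tilde g-\bar g)^2\bar p\,d\nu$, which proves the first claim.

For the second, $(y-\tilde g)\tilde p$ integrates to zero over $y$ at almost every $(\mathbf x,\mathbf z)$. By this fact and Cauchy–Schwarz,

$$\int|\bar g-\tilde g|\,\bar p\,d\nu\le\int(|y|+B)|\bar p-\tilde p|\,d\nu\le C\Big\{\int(\bar p^{1/2}-\tilde p^{1/2})^2d\nu\Big\}^{1/2}\le C\,\mathrm{KL}(\bar p\|\tilde p)^{1/2}.$$

Now use $|\bar g-\tilde g|\le2B$ and Jensen's inequality. □

The Bayes rule of a prior that is invariant under relabeling is equivariant. An equivariant estimator has the same risk at all relabelings of $p$. Hence $R_m^*(p)$ is the Bayes risk when $p$ is relabeled uniformly at random. In particular, it is nonincreasing in $m$.

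**LEMMA A.2.** *Let $p$ be as in Lemma A.1, and let $G$ take at most $e^H$ values. Given $(p,G)$, let $O_1,O_2,\dots$ be i.i.d. from $p$. Let $b_i$ be the Bayes risk given $O_1,\dots,O_i$, and $b_i^G$ the Bayes risk when $G$ is also given. Then, for $m_0<m$,*

$$b_m\le b_{m_0}^G+C\{H/(m-m_0)\}^{1/2}.$$

*Proof.* The conditional mutual informations of $G$ and $O_{i+1}$, given $O_1,\dots,O_i$, sum to at most $H$. For some $i$ with $m_0\le i<m$, this information is at most $H/(m-m_0)$. It equals the expected relative entropy between the predictive densities with and without $G$. Apply Lemma A.1 at this $i$, and use $b_m\le b_i$ and $b_i^G\le b_{m_0}^G$. □

The next four lemmas use the notation of the estimator (5).

**LEMMA A.3.** *There are a function $h^\circ$ with $\gamma\le h^\circ\le C$ and a constant $\beta\in(0,1/2]$, the latter independent of $\omega$, such that every $h\in\mathcal N$ satisfies*

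$$\int\{h(h/h^\circ)^\beta-h-\beta(h-h^\circ)\}\,d\mu\le\beta(\mathcal C+2\gamma).$$

*Proof.* By the log-sum inequality, adding the same positive constant to both arguments does not increase $K$. Hence $I(\pi)\le\mathcal C$ for every law $\pi$ on $\mathcal N$. Let $\pi$ maximize

$$I(\pi)=\sum_h\pi(h)\int h\log h\,d\mu-\int\bar h_\pi\log\bar h_\pi\,d\mu$$

over these laws. Members of $\mathcal N$ are bounded above and away from zero, so we may differentiate. The derivative toward the point mass at $h$ is $K(h,\bar h_\pi)-I(\pi)$, and it is nonpositive. Thus $K(h,\bar h_\pi)\le\mathcal C$.

Put $h^\circ=\bar h_\pi+\gamma$. Then $K(h,h^\circ)\le\mathcal C+\gamma$ and $h/h^\circ\le C$. For $0<x\le C$ and $\beta\le1$, Taylor's theorem gives $x^{1+\beta}\le x+\beta x\log x+C'\beta^2$, since $x\log^2x$ is bounded on that range. The integral in the lemma is thus at most $\beta K(h,h^\circ)+C\beta^2$. Choose $\beta\le1/2$ with $C\beta\le\gamma$. □

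We next work with Poisson samples. Put $m'=(1+\gamma)m_1$, so that $m'(\mathcal C+2\gamma)\le\kappa m$. Let $|\xi|$ be the number of points of a configuration $\xi$. Let $|\xi-\xi'|$ be the number of insertions and deletions that turn $\xi$ into $\xi'$. For two laws of configurations, let $d$ be the infimum of $E|\xi-\xi'|$ over couplings. This distance satisfies the triangle inequality and is jointly convex. A maximal coupling shows that

$$d(Q,Q')\le\int|\xi|\,d|Q-Q'|. \tag{A.1}$$

**LEMMA A.4.** *Let $s$ be merged and put $k=m'/c_s$. Let $\nu_{-s}$ be the product of $\mu$ and the uniform law on $\prod_{t\ne s}D_t$. Fix a table with entries in $\mathcal N$, and let $h_u$ be its slice at $z_s=u$. Let $Q_u$ be the Poisson law with intensity $kh_u\nu_{-s}$, and $Q$ the average of the $Q_u$. Let $Q_U$ be their average over a uniform sample $U$ of size at least $L_s$ from $D_s$, drawn with or without replacement. Then*

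$$E\int|\xi|\,d|Q_U-Q|\le Ck\omega^{-\beta}.$$

*Proof.* Let $Q^\circ$ be the Poisson law with intensity $kh^\circ\nu_{-s}$. Put $W_u=dQ_u/dQ^\circ$ and $A=\omega e^{\kappa m/c_s}$. We have

$$W_u(\xi)=\exp\Big\{-k\int(h_u-h^\circ)\,d\nu_{-s}\Big\}\prod_{o\in\xi}\frac{h_u(o)}{h^\circ(o)} .$$

The exponential formula for Poisson processes and Lemma A.3 give

$$\int W_u^\beta\,dQ_u\le e^{\beta k(\mathcal C+2\gamma)}\le(A/\omega)^\beta .$$

The law proportional to $W_u^\beta Q_u$ is Poisson with intensity $kh_u(h_u/h^\circ)^\beta\nu_{-s}$, whose total mass is at most $Ck$. Therefore

$$\int|\xi|1(W_u>A)\,dQ_u\le A^{-\beta}\int|\xi|W_u^\beta\,dQ_u\le Ck\omega^{-\beta}.$$

Split each $W_u$ into $W_u1(W_u>A)$ and $W_u1(W_u\le A)$. The first parts contribute at most twice the last bound. At each $\xi$, the sample average of the second parts is unbiased for their population average. Its variance is at most $AW/L_s$, where $W=dQ/dQ^\circ$. Their contribution is thus at most

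$$\Big(\frac A{L_s}\Big)^{1/2}\int|\xi|W^{1/2}dQ^\circ\le\omega^{-1/2}\Big(\int|\xi|\,dQ^\circ\int|\xi|\,dQ\Big)^{1/2}\le Ck\omega^{-1/2}.\qquad\square$$

Fix $p\in\mathcal M$. Let $\mathbf P$ be the law of the Poisson process with intensity $m'p\nu$ after a uniform random relabeling. Let $\mathbf Q_\theta$ be the law of the Poisson process with intensity $m'\theta_{\tau(\cdot)}\nu$, averaged over the grouping $\tau$.

**LEMMA A.5.** *For every $p\in\mathcal M$ there is a core $\theta$ with $d(\mathbf P,\mathbf Q_\theta)\le Cm\omega^{-\beta}$.*

*Proof.* Replace each entry of $p$ by a member of $\mathcal N$ within $2/\omega$ in $L_1(\mu)$, obtaining a table $\tilde p$. Two Poisson processes can share the points generated by the minimum of their intensities. This replacement therefore moves the law by at most $2m'/\omega$ in $d$.

The intensity is now $m'\tilde p_{(\rho_1(z_1),\dots,\rho_r(z_r))}\nu$, where the $\rho_s:D_s\to D_s$ are independent uniform permutations. We change the maps of the merged predictors one at a time, keeping all the maps independent.

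Consider a merged $s$, and condition on the current maps of the other predictors. Number the levels $v=1,\dots,c_s$, and let $\xi_v$ consist of the points with $z_s=v$. Given $\rho_s$, these configurations are independent with laws $Q_{\rho_s(v)}$ of the form in Lemma A.4.

Reveal the pairs $(\rho_s(v),\xi_v)$ in order. Given the past, $\xi_v$ has law $Q_{U_v}$, where $U_v$ is the set of unused labels. This set is a uniform subset of size $c_s-v+1$. Using fresh randomness, couple $\xi_v$ maximally to a configuration $\xi_v'$ whose conditional law given the past is $Q$. The $\xi_v'$ are then i.i.d. with law $Q$.

By (A.1) and Lemma A.4, each step with $|U_v|\ge L_s$ has expected cost at most $Ck\omega^{-\beta}$. There are at most $L_s\le c_s/\omega$ other steps, each of expected cost at most $Ck$. The total is at most $Cm\omega^{-\beta}$.

Next draw $U=(u_1,\dots,u_{L_s})$ from $D_s$ with replacement, independently of everything else. Coupling level by level and applying Lemma A.4 again gives

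$$E_U\,d(Q^{\otimes c_s},Q_U^{\otimes c_s})\le Cm\omega^{-\beta}.$$

The law $Q_U^{\otimes c_s}$ is exactly the one obtained by replacing $\rho_s(v)$ with $u_{\tau_s(v)}$.

Now average over the other maps. By joint convexity, the distance between the unconditional laws before and after this replacement has $U$-expectation at most $Cm\omega^{-\beta}$. Fix one value of $U$ that achieves this bound. It does not depend on the realized values of the other maps, so independence is preserved.

After at most $r$ such steps the law is $\mathbf Q_\theta$, where $\theta$ is the array of entries of $\tilde p$ at the selected levels. Unmerged predictors retain all their levels. The triangle inequality completes the proof. □

Let $P$ be the law of $m_1$ i.i.d. observations from $p$ after one uniform random relabeling. Let $Q_\theta$ be the law of one batch in the working model, given $\theta$.

**LEMMA A.6.** *The core in Lemma A.5 satisfies $\mathrm{KL}(P\|Q_\theta)\le C(1+m\omega^{-\beta}\log\omega)$.*

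*Proof.* Define $\mathbf P^+$ like $\mathbf P$, with $p+\omega^{-1}$ in place of $p$. Relative to the Poisson law with intensity $m'\nu$, the law with intensity $m'h\nu$ has density $e^{m'(1-\int h\,d\nu)}\prod_{o\in\xi}h(o)$. It follows that $\mathbf P\le e^{m'/\omega}\mathbf P^+$.

Inserting a point multiplies the density of either $\mathbf P^+$ or $\mathbf Q_\theta$ by a factor in $[\omega^{-1},C]$. Thus $F=\log(d\mathbf P^+/d\mathbf Q_\theta)$ satisfies

$$|F(\xi)-F(\xi')|\le C|\xi-\xi'|\log\omega .$$

Also $\int F\,d\mathbf Q_\theta=-\mathrm{KL}(\mathbf Q_\theta\|\mathbf P^+)\le0$. Hence

$$\mathrm{KL}(\mathbf P\|\mathbf Q_\theta)\le\frac{m'}\omega+\int F\,d\mathbf P\le\frac{m'}\omega+C\,d(\mathbf P,\mathbf Q_\theta)\log\omega\le Cm\omega^{-\beta}\log\omega .$$

To return to a fixed sample size, select $m_1$ of the points in random order, or output a failure symbol if there are too few. Under $\mathbf P$ the number of points is Poisson with mean $m'$, whatever the relabeling. Selection therefore succeeds with a probability $a\ge1/2$ for $m\ge C$, and the selected points then have law $P$.

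Under $\mathbf Q_\theta$, given $\tau$ and success, the selected points are i.i.d. from the normalized table. The subprobability law of a successful output is therefore at most $Q_\theta$. By data processing,

$$\mathrm{KL}(\mathbf P\|\mathbf Q_\theta)\ge a\,\mathrm{KL}(P\|Q_\theta)+a\log a+(1-a)\log(1-a)\ge\tfrac12\mathrm{KL}(P\|Q_\theta)-\log2.\qquad\square$$

**LEMMA A.7.** *Fix a finitely supported law $\pi$ on $\mathcal P$ and $0<\kappa_1<I(\pi)$. Let $\ell\to\infty$ be an integer, put $k=(\log\ell)/\kappa_1$, and suppose $k^{5/2}/M\to0$. Let $k_1,\dots,k_M\in[0,2k/M]$ sum to $k$. Let $A(u,j)$, for $u\le\ell$ and $j\le M$, be i.i.d. from $\pi$. Given $A$, let $\xi_j$ be independent Poisson processes with intensities $k_jA(u_0,j)\mu$. Then $u_0$ can be recovered from $A$ and $(\xi_j)$ with probability tending to one, uniformly in $u_0$.*

*Proof.* Write $\bar h=\bar h_\pi$, fix $\kappa_2\in(\kappa_1,I(\pi))$, and define

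$$S(u)=\sum_{j=1}^M\Big\{\sum_{o\in\xi_j}\log\frac{A(u,j)(o)}{\bar h(o)}-k_j\int(A(u,j)-\bar h)\,d\mu\Big\}.$$

The ratios $h/\bar h$ are bounded on the support of $\pi$, so the integrals $\int h\log^2(h/\bar h)\,d\mu$ are bounded too. Thus $S(u_0)$ has mean $kI(\pi)$ and variance $O(k+\sum_jk_j^2)=O(k)$. It exceeds $k\kappa_2$ with probability tending to one.

Since $\sum_jk_j^2\le2k^2/M\to0$, with probability tending to one no $\xi_j$ has two points and there are at most $k^{3/2}$ points in all. For $u\ne u_0$, the row $A(u,\cdot)$ is independent of the points, and $E\,A(u,j)(o)=\bar h(o)$. On the event just described, applying Hoeffding's lemma to the empty $\xi_j$ gives

$$E\{e^{S(u)}\mid(\xi_j)\}\le\exp\Big\{w_+^2\sum_jk_j^2+w_+\sum_{j:|\xi_j|=1}k_j\Big\}\le2$$

for large $\ell$. By Markov's inequality, the conditional probability that some $u\ne u_0$ has $S(u)>k\kappa_2$ is at most $2\ell e^{-k\kappa_2}\to0$. Maximizing $S$ therefore recovers $u_0$. □

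*Proof of Theorem 1.* The law of a grouping is unchanged by relabeling. Hence $\hat g_{j,i}$ is unaffected by relabeling any earlier batch, and is equivariant in batch $j$. This proves that (5) is equivariant. It also allows us to compute the risk of $\hat g_{j,i}$ after giving each batch an independent uniform relabeling, with the target relabeled like batch $j$.

In that experiment the data have law $P^{\otimes J}$. The true predictive density $\bar p_{j,i}$ depends only on the first $i$ observations of batch $j$, and its regression function has risk $R_i^*(p)$.

The working model gives the data the law $Q^w=|\mathcal N|^{-L}\sum_{\theta'}Q_{\theta'}^{\otimes J}$. By the chain rule, with $\theta$ from Lemma A.6,

$$\sum_{j=1}^J\sum_{i=0}^{m_1-1}E\,\mathrm{KL}(\bar p_{j,i}\|\hat p_{j,i})=\mathrm{KL}(P^{\otimes J}\|Q^w)\le LH(\omega)+CJ(1+m\omega^{-\beta}\log\omega).$$

At least $\gamma Jm$ terms have $i\ge m$, and $Jm\ge n/6$. By (4), the average of these terms is at most $C$ times the expression in braces in (6). Each $\hat p_{j,i}$ is regular, and $R_i^*(p)\le R_m^*(p)$ for $i\ge m$. Lemma A.1, convexity of the loss and concavity of the square root now give (6). □

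*Proof of Theorem 2.* Choose $\pi$ and $\kappa_1$ with $\kappa<\kappa_1<I(\pi)$. Choose a small $\delta>0$ with $(1-2\delta)^{r+1}\kappa_1\ge\kappa$. For $s\in\mathcal S$ put $\ell_s=\lfloor\ell_s(m,\kappa)\rfloor$. The hypotheses imply

$$m^\eta\le c_s\le\frac{\kappa m}{\eta\log m},\qquad s\in\mathcal S. \tag{A.2}$$

Let $M=\lceil\log^3m\rceil$. Our tables depend only on the coordinates in $\mathcal S$, and "coordinate" below refers to these. For each $s\in\mathcal S$ fix another member $s'\in\mathcal S$.

*The prior.* For each $s\in\mathcal S$, partition $D_s$ uniformly at random into $\lceil\delta c_s\rceil$ *special* levels and $M$ *color* classes of fixed sizes that differ by at most one. Give each special level $v$ an independent uniform *name* $u_s(v)\in\{1,\dots,\ell_s\}$. Independently draw arrays $A_s(u,j)$ with i.i.d. entries from $\pi$. Also draw an array $\Theta$, indexed by vectors of names, with i.i.d. entries uniform on $\{f_0,f_1\}$. Set

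$$p_{\mathbf z}=\begin{cases}A_s\big(u_s(z_s),\text{color of }z_{s'}\big)&\text{if }z_s\text{ is the only special coordinate},\\ \Theta\big((u_s(z_s))_{s\in\mathcal S}\big)&\text{if all coordinates are special},\\ w_0f_0&\text{otherwise},\end{cases}$$

where $w_0$ makes the total mass one. If $\Omega=\{1\}$, then $w_0=1$. Otherwise $w_0=1+O(\delta)$, because the first two cases cover at most a fraction $2r\delta$ of the cells. Thus $p\in\mathcal M$ for small enough $\delta$.

*The bound tends to zero.* Suppose first that we know the arrays and the collection $G$ of partitions, and have $m_0=\lfloor(1-\delta)m\rfloor$ observations. Except with vanishing probability, we can extract a Poisson sample of mean size $(1-2\delta)m$.

For a special level $v$ of predictor $s$, keep the points with $z_s=v$ and no other special coordinate. Sort them by the color $j$ of $z_{s'}$. Given the table, this yields independent Poisson processes with intensities $k_jA_s(u_s(v),j)\mu$. The $k_j$ are proportional to the color class sizes, and

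$$\sum_jk_j\ge(1-2\delta)^{r+1}m/c_s\ge(\log\ell_s)/\kappa_1 .$$

Thin the points so that the sum equals the right side, which is of order $\log m$. Lemma A.7 then recovers $u_s(v)$ with probability tending to one.

Substitute the recovered names into the definition of the table. The resulting regression function is correct in every cell whose special coordinates were named correctly. Its average risk is at most $4B^2w_+r$ times the largest error probability, and so tends to zero.

By (A.2), the logarithm of the number of values of $G$ is at most $\sum_{s\in\mathcal S}c_s\log(M+1)=o(m)$. Apply Lemma A.2 conditionally on the arrays. The Bayes risk with $m$ observations and the arrays, but without $G$, then also tends to zero in expectation. Given the arrays, the prior is invariant under relabeling, so this Bayes rule is equivariant. Hence $E\,R_m^*(p)\to0$.

*Every estimator has positive risk.* Write the risk as the expected squared error at a fresh point $(\mathbf X,\mathbf Z)$. Let $\mathcal E$ be the event that all coordinates of $\mathbf Z$ are special and no training observation lies in an all-special cell with the same vector of names.

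All-special cells have weight one, so $\mathbf Z$ is all special with probability at least $\delta^r$. Given such a $\mathbf Z$, the total probability of the all-special cells sharing its names has expectation

$$\prod_{s\in\mathcal S}\frac{1+(\lceil\delta c_s\rceil-1)/\ell_s}{c_s}\le\prod_{s\in\mathcal S}\frac2{\ell_s}=:\zeta .$$

Here $\zeta\to0$ and $n\zeta\le4^r/\eta$. Jensen's inequality gives, for large $m$,

$$P(\mathcal E)\ge\delta^r(1-\zeta)^n\ge\delta^r\exp(-2\cdot4^r/\eta).$$

The law of the categorical predictors does not involve $\Theta$, and neither does $w_0$. Condition on $\mathbf Z$, the training data, the partitions and the names. On $\mathcal E$, the entry of $\Theta$ at the test cell is still uniform on $\{f_0,f_1\}$. Since $(t-a)^2+(t-b)^2\ge(a-b)^2/2$, the conditional expected squared error of any estimator is at least $d_0$. Its average risk is therefore at least $d_0P(\mathcal E)$. □

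*Proof of Theorem 3.* Draw $T=\lceil\log^2n\rceil$ independent test points $(\mathbf X^t,\mathbf Z^t)$. The values $G_t=e_1(Z_1^t)e_2(Z_2^t)$ are independent fair signs. Define the *record* of training observation $i$ as $(\mathbf X_i,Y_i)$ together with the pattern of indicators $1(Z_{is}=Z_s^t)$, for $s\le2$ and $t\le T$.

With probability $1-O(T^2/c)\to1$, the test points have distinct levels in each coordinate. Given such test points, the records are i.i.d., and the law of the pattern does not depend on the test points. A training observation matches test levels in both coordinates with probability $T^2/c^2$. Given any other pattern, the sign $e_1(Z_{i1})e_2(Z_{i2})$ has mean at most $T/(c-T)$ in absolute value.

A sign with mean $a$ has relative entropy at most $a^2$ from a fair sign. The joint law of the records is thus within relative entropy $CnT^2/c^2\to0$ of the law obtained with independent fair signs. By Pinsker's inequality, up to $o(1)$ in total variation, $(G_t)$ is independent of the records and the $\mathbf X^t$.

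The records and the $\mathbf X^t$ determine the set of vectors $(\operatorname{sign}\hat g_{N,\lambda}(\mathbf X^t,\mathbf Z^t))_{t\le T}$ as $(N,\lambda)$ varies. We count these vectors. A basis of dimension greater than $n$ gives the zero vector, and there are at most $n^q$ other choices of $N$. For each of them, Cramer's rule expresses each fitted value through two polynomials in $(\lambda_1,\lambda_2)$ of degree at most $2n$. A collection of $a$ polynomials of degree at most $b$ in two variables realizes at most $C(ab)^2$ vectors in $\{-1,0,1\}^a$ (Warren (1968), Pollack & Roy (1993)). Our set therefore has $n^{O(1)}$ elements.

By Hoeffding's maximal inequality, the largest fraction of agreements between $(G_t)$ and a member of this set has expectation at most

$$\tfrac12+O\{(\log n/T)^{1/2}\}+o(1).$$

Each disagreement has squared error at least one. The expected average test error equals the risk, which proves the lower bound.

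The table has at most $4^c$ distinct relabelings. Lemma A.2, with $G$ the relabeled table and $m_0=0$, gives $R_m^*(p)\le C(c/m)^{1/2}$ for every $m$. For the stated choice of $m$ we also have $V_m(\kappa)\le e^{2\kappa m/c}=c^{o(1)}=o(n)$. Theorem 1 gives the remaining claim. □

*Proofs of Corollaries 1 and 2.* For Corollary 1(i), apply Theorem 1 with $m=\lfloor n/(1+2\gamma)\rfloor$ for each small fixed $\gamma$, using $V_m(\kappa)\le V_n(\kappa)$. A diagonal argument then lets $\gamma\to0$ slowly.

For (ii), note that $V_m(\kappa)\le V_m(\mathcal C)^{\kappa/\mathcal C}$ when $\kappa>\mathcal C$. Both sufficiency claims follow from Theorem 1 with $\kappa$ close to $\mathcal C$, using the same diagonal argument when $\alpha<1$.

For necessity, pass to a subsequence on which each $\log\ell_s(m,\mathcal C)/\log m$ has a limit $\alpha_s$. Since $\ell_s(m,\mathcal C)\le\max(m,e^{\mathcal C})$, each $\alpha_s\le1$. When $\alpha>1$, the set $\mathcal S=\{s:\alpha_s>0\}$ therefore has at least two members. For $\kappa<\mathcal C$ we have $\ell_s(m,\kappa)\ge\ell_s(m,\mathcal C)^{\kappa/\mathcal C}$, so Theorem 2 applies with $\kappa$ close to $\mathcal C$.

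For Corollary 2, suppose the first condition holds and take $\kappa$ slightly above $\mathcal C$. Then $V_n(\kappa)\le e^{r\kappa n/c}$, which is bounded when $n\le c$ and is otherwise at most $c^{1-\eta}$ for some $\eta>0$. Under the second condition, $V_n(\kappa)\le c^r$. In both cases $V_n(\kappa)=o(n)$, and Corollary 1(i) applies.

Finally, suppose the conditions for nonexistence hold and $m/n\to1$. For $\kappa$ slightly below $\mathcal C$ and some $\eta>0$, eventually $r\kappa m/c\ge\log c+\eta n/c$. Hence $e^{r\kappa m/c}\ge ce^{\eta n/c}\ge\eta n$. Together with $n=O(c^r)$, this shows that $\ell_s(m,\kappa)^r/n$ is bounded away from zero. Theorem 2 applies with $\mathcal S=\{1,\dots,r\}$. □
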